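# Constant Stepsizes for Bilevel Equilibrium Problems: An Algorithm for Smooth Convex Lower Levels and a Sharp π/4 Threshold for Stationary Linear Methods on Affine Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when a bilevel equilibrium problem can be solved without a parameter that tends to zero. First, in a real Hilbert space, let the lower level be a smooth convex minimization problem and let the upper bifunction be monotone and Lipschitz. We give an algorithm with constant stepsizes that stores one aggregated half-space. If its iterates are bounded, as they are on a bounded feasible set, then all their weak cluster points are solutions and last-iterate rates hold. No error bound is needed. The convergence is strong if the upper level is strongly monotone. Second, we consider all linear methods with constant coefficients and finite memory. We apply them to finite-dimensional, unconstrained, uniquely solvable affine problems whose lower and upper matrices have norms at most one and sector angles $\theta_G$ and $\theta_F$. One such method solves every problem of this class if and only if $\theta_G=0$ or $\theta_G+\theta_F\le\pi/4$. Finally, an exact cycle shows that a published constant-stepsize algorithm for bilevel pseudomonotone problems need not converge.

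## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a bifunction $g:H\times H\to\mathbb R$ that vanishes on the diagonal, the equilibrium problem [1] asks for $z\in C$ with

$$g(z,y)\ge0,\quad\forall y\in C.\tag{1}$$

We write $S$ for its solution set. The choice $g(x,y)=\langle G(x),y-x\rangle$ gives a variational inequality. Given a second bifunction $f$, the bilevel equilibrium problem (BEP) is to

$$\text{find }\bar x\in S\text{ such that }f(\bar x,y)\ge0,\quad\forall y\in S.\tag{2}$$

Its solution set is denoted by $\Omega$.

For (1), the extragradient method converges with a constant stepsize determined by Lipschitz constants [2]. For (2), the standard methods use a vanishing sequence. Yuying et al. [3] and Anh and An [4] take diminishing upper-level steps and assume that $f$ is strongly monotone. Cabot [5] and Moudafi [6] take proximal steps for $g+\varepsilon_nf$ with $\varepsilon_n\to0$. The recent methods of Dvurechensky et al. [7] and Boţ et al. [8] allow monotone variational inequalities at both levels. They also let $\varepsilon_n\to0$, and they obtain weak convergence of weighted averages under a summability condition on the lower level.

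In 2022, Li [9] proposed to remove the vanishing sequence. An extragradient step for $g$ takes $x_n$ to a point $t_n$ and gives the half-space $T_n=\{z:\|z-t_n\|\le\|z-x_n\|\}\supset S$. Then

$$\begin{cases}x_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2:y\in H_n\},\\ y_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\frac12\|y-x_{n+1}\|^2:y\in T_n\},\end{cases}\tag{3}$$

where $H_n=\{z:\langle x_n-\lambda v_n-y_n,z-y_n\rangle\le0\}$ and $v_n\in\partial_2f(y_{n-1},y_n)$. Weak convergence is asserted for pseudomonotone $f$ and $g$. The proof uses $f(y_n,x^*)\le0$ for $x^*\in\Omega$, which is guaranteed only when $y_n\in S$. Example 1 shows that the assertion is false.

The question behind [9] remains: *when can (2) be solved with constant stepsizes?* Two positive cases are well known. The half-space methods of Haugazeau [10] and of Beck and Sabach [11] apply when the upper level is a strongly convex minimization problem. Methods such as EXTRA [12] and its min-max version [13] apply when the lower level is a symmetric linear system. We prove two results.

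Theorem 1 treats every smooth convex lower level and every monotone Lipschitz upper level. The stepsizes are constant and depend only on the two Lipschitz constants. Provided the iterates are bounded, the conclusions hold for the iterates themselves, without averaging and without an error bound or summability condition. The algorithm combines Malitsky's reflection [14] with an aggregation of cuts in the spirit of [10, 15]. The new step is to let the old cut enter through its positive part. This preserves a decreasing energy of the type used for one level by Cai and Zheng [16].

Theorem 2 determines how far linear methods with constant coefficients can go beyond minimization at the lower level. For unconstrained, uniquely solvable affine problems in finite dimensions, with norms at most one and sector angles $\theta_G$ (lower) and $\theta_F$ (upper), a single such method exists exactly when

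$$\theta_G=0\qquad\text{or}\qquad\theta_G+\theta_F\le\pi/4.\tag{4}$$

The method may use any finite memory and any finite number of evaluations or resolvents per iteration. Similar models of algorithms appear in [17, 18]. Impossibility results under restrictions on the memory are given in [19, 20], and the failure of a particular dynamics for nonsymmetric constraints was observed in [21]. Our proof uses the fact that the edges of the Newton polytope of a polynomial without zeros on a product of sectors are restricted; see [22, 23]. We are not aware of an earlier version of (4).

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $[t]_+=\max\{t,0\}$.

**Definition 1.** A bifunction $f:H\times H\to\mathbb R$ is called

(i) monotone on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

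(ii) strongly monotone on $C$ if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y\in C$;

(iii) $L$-Lipschitz if, for all $x,y\in H$, the function $f(x,\cdot)-f(y,\cdot)$ is Lipschitz with constant $L\|x-y\|$.

**Remark 1.** Property (iii) holds for $f(x,y)=\langle F(x),y-x\rangle+\psi(y)-\psi(x)$ whenever $F$ is $L$-Lipschitz. If $f$ vanishes on the diagonal, (iii) gives

$$|f(x,z)-f(x,y)-f(y,z)|\le L\|x-y\|\|y-z\|.$$

Thus (iii) implies the Lipschitz-type condition of [9]. It also makes $f(\cdot,z)$ continuous if every $f(x,\cdot)$ is continuous.

**Lemma 1** (Minty; see [1]). *Let $S$ be convex. Suppose that $f$ vanishes on the diagonal, is continuous in its first variable and is convex in its second. If $\bar x\in S$ and $f(z,\bar x)\le0$ for all $z\in S$, then $f(\bar x,z)\ge0$ for all $z\in S$.*

**Definition 2.** For $0\le\theta\le\pi/2$, let $\Sigma_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. A real or complex $d\times d$ matrix $A$ is $\theta$-sectorial if $x^*Ax\in\Sigma_\theta$ for all $x\in\mathbb C^d$.

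**Remark 2.** A real matrix is $0$-sectorial if and only if it is symmetric positive semidefinite. It is $\pi/2$-sectorial if and only if it is monotone. A complex $\theta$-sectorial matrix $A$ acts on $\mathbb C^d=\mathbb R^{2d}$ as a real $\theta$-sectorial matrix of the same norm, since that real matrix is unitarily equivalent to $A\oplus\bar A$.

**Lemma 2** (Hurwitz). *On a connected open subset of $\mathbb C^n$, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.*

**Definition 3.** Let $P$ be a nonzero polynomial, and give its variables the weights $\omega=(\omega_1,\dots,\omega_n)$. The initial form $P_\omega$ is the sum of the terms of least weight $m$, so that

$$P_\omega(x)=\lim_{t\downarrow0}t^{-m}P(t^{\omega_1}x_1,\dots,t^{\omega_n}x_n).\tag{5}$$

We call $P_\omega$ an *edge* if it has at least two terms and its exponent vectors lie on a line. Its *direction* is a primitive integer vector along that line.

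Initial forms are multiplicative. The weights that give a fixed edge form a relatively open subset of the hyperplane orthogonal to its direction.

## 3. Main Results

For the first result we impose the following conditions.

(A1) $g(x,y)=\langle\nabla\varphi(x),y-x\rangle$, where $\varphi:H\to\mathbb R$ is convex, $\nabla\varphi$ is $L_g$-Lipschitz with $L_g>0$, and $S=\operatorname{argmin}_C\varphi\ne\emptyset$.

(A2) For every $x\in H$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and continuous.

(A3) $f$ is monotone on $C$ and $L_f$-Lipschitz.

---

**Algorithm 1** (reflected method with one aggregated cut).

*Initialization.* Choose $x_0=x_{-1}\in C$ and $\lambda,\beta>0$ with $\lambda L_f\le1/4$ and $\kappa:=\beta L_g\le1/8$. Put $h_0=0$. Each $h_n$ is an affine function, and $u_n$ denotes its gradient.

*Step 1.* Put $y_n=2x_n-x_{n-1}$ and $t_n=P_C(y_n-\nabla\varphi(y_n)/L_g)$.

*Step 2.* Compute

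$$x_{n+1}=\operatorname{argmin}\left\{\lambda f(y_n,x)+\beta g(y_n,x)+[h_n(x)]_++\tfrac12\|x-x_n\|^2:x\in C\right\}.$$

Write its optimality condition as

$$x_n-x_{n+1}=\lambda v_{n+1}+\xi_{n+1}+\tau_nu_n,$$

where $v_{n+1}\in\partial_2f(y_n,x_{n+1})$, $\xi_{n+1}\in\beta\nabla\varphi(y_n)+N_C(x_{n+1})$, $\tau_n\in[0,1]$ and $\tau_nh_n(x_{n+1})=[h_n(x_{n+1})]_+$.

*Step 3.* Put

$$h_{n+1}(z)=\tau_nh_n(z)+\langle\xi_{n+1},z-x_{n+1}\rangle+\tfrac\kappa4\|x_{n+1}-t_n\|^2-\tfrac\kappa2\|x_{n+1}-y_n\|^2.$$

Increase $n$ by one and go to Step 1.

---

**Remark 3.** If $f(x,y)=\langle F(x),y-x\rangle$, then

$$x_{n+1}=P_C\big(x_n-\lambda F(y_n)-\beta\nabla\varphi(y_n)-\tau_nu_n\big).$$

The value of $h_n$ at this point is continuous and nonincreasing in $\tau_n$. So $\tau_n$ is found by a scalar search, and in closed form if $C=H$. Each iteration evaluates $F$ and $\nabla\varphi$ once.

We use the notation

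$$d_n=x_n-x_{n-1},\qquad e_{n+1}=x_{n+1}-y_n=d_{n+1}-d_n,$$

$$\Delta_n=\beta\big(\varphi(x_n)-\min\nolimits_C\varphi\big),\qquad\rho_{n+1}=\tfrac\kappa4\|x_{n+1}-t_n\|^2.$$

**Lemma 3.** *Assume (A1)–(A3). For all $n\ge0$,*

$$\langle\xi_{n+1},x_{n+1}-z\rangle\ge\beta(\varphi(x_{n+1})-\varphi(z))-\tfrac\kappa2\|e_{n+1}\|^2,\quad\forall z\in C,\tag{6}$$

$$h_{n+1}(z)\le\tau_nh_n(z)-\tfrac12\Delta_{n+1},\quad\forall z\in S.\tag{7}$$

*In particular, $h_n\le0$ on $S$. If $\{x_n\}$ is bounded, there is $M_0$ such that $\Delta_n^2\le M_0(\rho_n+\|e_n\|^2)$ for all $n\ge1$.*

*Proof.* Let $l(x)=\varphi(y_n)+\langle\nabla\varphi(y_n),x-y_n\rangle$ and $m(x)=l(x)+\frac{L_g}2\|x-y_n\|^2$. Then $l\le\varphi\le m$. By the definition of $N_C$, for $z\in C$,

$$\langle\xi_{n+1},x_{n+1}-z\rangle\ge\beta(l(x_{n+1})-l(z))\ge\beta(m(x_{n+1})-\varphi(z))-\tfrac\kappa2\|e_{n+1}\|^2.\tag{8}$$

This gives (6). Since $t_n$ minimizes $m$ on $C$,

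$$m(x)\ge\varphi(t_n)+\tfrac{L_g}2\|x-t_n\|^2,\quad\forall x\in C.\tag{9}$$

For $z\in S$, the number $\beta(m(x_{n+1})-\varphi(z))$ is therefore at least $2\rho_{n+1}$. It is also at least $\Delta_{n+1}$. Inserting the mean of these two bounds in (8) proves (7).

Finally, (9) with $x=z\in S$ gives

$$\varphi(t_n)-\varphi(z)\le\tfrac{L_g}2\big(\|z-y_n\|^2-\|z-t_n\|^2\big).$$

If $\{x_n\}$ is bounded, so are $\{y_n\}$ and $\{t_n\}$, and the right side is $O(\|y_n-t_n\|)$. As $\varphi$ is Lipschitz on bounded sets, $\Delta_{n+1}=O(\|x_{n+1}-t_n\|+\|e_{n+1}\|)$. □

For $n\ge1$, condition (A3) shows that $x_n$ minimizes

$$f(x_n,\cdot)-\langle v_n,\cdot\rangle+L_f\|e_n\|\,\|\cdot-x_n\|$$

on $H$. Hence there is $\tilde v_n\in\partial_2f(x_n,x_n)$ such that $\varepsilon_n:=\lambda(\tilde v_n-v_n)$ satisfies $\|\varepsilon_n\|\le\frac14\|e_n\|$. Since $u_{n}=\tau_{n-1}u_{n-1}+\xi_{n}$, we have

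$$r_n:=\lambda\tilde v_n+u_n=\varepsilon_n-d_n.$$

Define the energy

$$E_n=\|r_n\|^2+2\Delta_n+\tfrac5{16}\|e_n\|^2.$$

**Lemma 4.** *Assume (A1)–(A3). For all $n\ge1$ and $z\in S$,*

$$E_n-E_{n+1}\ge\tfrac18\|e_n\|^2+2(1-\tau_n)\rho_n,\tag{10}$$

$$0\le-h_n(z)\le\lambda f(x_n,z)+\sqrt{E_n}\,\|x_n-z\|+E_n.\tag{11}$$

*Proof.* Steps 2 and 3 give

$$(1-\tau_n)h_n(x_{n+1})\le0,\qquad h_n(x_n)\ge\rho_n-\tfrac\kappa2\|e_n\|^2.\tag{12}$$

Monotonicity of $f$ gives $\langle\tilde v_{n+1}-\tilde v_n,d_{n+1}\rangle\ge0$. Using (6) with $z=x_n$, and then (12), we obtain

$$\begin{aligned}2\langle r_{n+1}-r_n,d_{n+1}\rangle&\ge2\langle\xi_{n+1},d_{n+1}\rangle+2(1-\tau_n)\big(h_n(x_n)-h_n(x_{n+1})\big)\\&\ge2\Delta_{n+1}-2\Delta_n+2(1-\tau_n)\rho_n-\tfrac18\big(\|e_n\|^2+\|e_{n+1}\|^2\big).\end{aligned}$$

On the other hand, $d_{n+1}=\varepsilon_{n+1}-r_{n+1}$ and $r_{n+1}-r_n-\varepsilon_{n+1}=-(e_{n+1}+\varepsilon_n)$. With $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, this yields

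$$\begin{aligned}2\langle r_{n+1}-r_n,d_{n+1}\rangle&=\|r_n\|^2-\|r_{n+1}\|^2-\|e_{n+1}+\varepsilon_n\|^2+\|\varepsilon_{n+1}\|^2\\&\le\|r_n\|^2-\|r_{n+1}\|^2-\tfrac7{16}\|e_{n+1}\|^2+\tfrac1{16}\|e_n\|^2.\end{aligned}$$

Comparing the two estimates proves (10). Next,

$$\lambda f(x_n,z)\ge\langle r_n-u_n,z-x_n\rangle=\langle r_n,z-x_n\rangle-h_n(z)+h_n(x_n).$$

By (12), $h_n(x_n)\ge-E_n$, and (11) follows. □

**Theorem 1.** *Assume (A1)–(A3), and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) The sequence is bounded if the sublevel sets of $\varphi$ in $C$ are bounded, or if $f$ is strongly monotone on $C$.*

*(ii) If the sequence is bounded, there is a constant $c$ such that, for all $n\ge1$ and $z\in S$,*

$$\varphi(x_n)-\min\nolimits_C\varphi\le c\,n^{-1/2},\qquad f(x_n,z)\ge-c\,(1+\|z\|)\,n^{-1/4}.\tag{13}$$

*In this case every weak cluster point of $\{x_n\}$ belongs to $\Omega$. Hence $\operatorname{dist}(x_n,\Omega)\to0$ if $\dim H<\infty$, and $\{x_n\}$ converges weakly if $\Omega$ is a singleton.*

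*(iii) If $f$ is strongly monotone on $C$, then $\{x_n\}$ converges strongly to the unique solution of (2).*

*Proof.* (i) By (10), $2\Delta_n\le E_n\le E_1$, which settles the first case. Fix $z\in S$ and $w\in\partial_2f(z,z)$. Let $\mu$ be the modulus of strong monotonicity, with $\mu=0$ if $f$ is only monotone. Then

$$f(x_n,z)\le-f(z,x_n)-\mu\|x_n-z\|^2\le\|w\|\|x_n-z\|-\mu\|x_n-z\|^2.\tag{14}$$

If $\mu>0$, then (11) and (14) bound $\|x_n-z\|$.

(ii) By (11) and (14), the numbers $\pi_n=-h_n(z)\ge0$ are bounded. Choose $M\ge1$ which bounds $E_1$, all $\pi_n$ and the diameter of $\{x_n\}$. By Lemma 3 and (10), we may also require

$$\|e_n\|^2+(1-\tau_n)\Delta_n^2\le M(E_n-E_{n+1}),\quad\forall n\ge1.\tag{15}$$

Let $0<\epsilon\le M$ and $T=\lceil16M^2/\epsilon\rceil\le17M^2/\epsilon$. We claim that, for $n\ge1$,

$$E_{n+2T}\ge\epsilon\quad\Longrightarrow\quad D:=E_n-E_{n+2T}\ge\frac{\epsilon^2}{68M^3}.\tag{16}$$

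Suppose first that $\Delta_k\ge\epsilon/4$ for all $k\in[n,n+T]$. By (7),

$$\tfrac12\Delta_{k+1}\le\pi_{k+1}-\pi_k+M(1-\tau_k).$$

Summing over $n\le k<n+T$ gives $2M\le T\epsilon/8\le M+M\sum_k(1-\tau_k)$. So $\sum_k(1-\tau_k)\ge1$, and (15) gives $MD\ge\epsilon^2/16$.

Suppose instead that $\Delta_k<\epsilon/4$ for some $k\in[n,n+T]$. Since $E_k\ge\epsilon$,

$$\epsilon/2\le\|r_k\|^2+\tfrac5{16}\|e_k\|^2\le(\|d_k\|+\|e_k\|)^2.$$

The mean of $d_k,\dots,d_{k+T-1}$ has norm at most $M/T$. It differs from $d_k$ by at most $\sum_{i=k+1}^{k+T-1}\|e_i\|$. Hence, by (15),

$$\sqrt{\epsilon/2}\le\frac MT+\sum_{i=k}^{k+T-1}\|e_i\|\le\frac{\sqrt\epsilon}{16}+\sqrt{TMD}.$$

Thus $TMD\ge\epsilon/4$, and (16) holds in both cases.

By (16), the energy falls from at most $2\epsilon$ to below $\epsilon$ in $O(\epsilon^{-2})$ iterations. Summing over $\epsilon=M2^{-i}$ gives $E_n=O(n^{-1/2})$. Together with (11), this proves (13).

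Let $\bar x$ be a weak cluster point. The first estimate in (13) gives $\bar x\in S$. The second gives $\limsup_nf(z,x_n)\le0$ for every $z\in S$, by monotonicity. Weak lower semicontinuity yields $f(z,\bar x)\le0$. So $\bar x\in\Omega$ by Remark 1 and Lemma 1.

(iii) By (i), (ii) and strong monotonicity, $\Omega=\{x^*\}$ and $x_n\rightharpoonup x^*$. From (11) and (14),

$$\lambda\mu\|x_n-x^*\|^2\le-\lambda f(x^*,x_n)+o(1).$$

Since $\liminf_nf(x^*,x_n)\ge0$, we get $x_n\to x^*$. □

The energy $E_n$ contains $\varphi$, so this proof needs a potential at the lower level. We now determine how far linear methods can go without one. From here on, $C=H=\mathbb R^d$, and both levels are variational inequalities with

$$G(x)=Ax-p,\qquad F(x)=Bx-q.$$

Let $\mathcal P(\theta_G,\theta_F)$ be the class of these problems, over all dimensions $d$, such that $A$ is $\theta_G$-sectorial, $B$ is $\theta_F$-sectorial, $\|A\|,\|B\|\le1$, and $\Omega$ is a singleton.

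**Definition 4.** A *stationary linear method* has a state $w_n\in H^m$, query points $y_n\in H^{2\ell}$ and answers

$$v_n=\big(G(y_n^1),\dots,G(y_n^\ell),F(y_n^{\ell+1}),\dots,F(y_n^{2\ell})\big).$$

For $n\ge0$, these and the output $x_n\in H$ satisfy

$$y_n=M_1w_n+M_2v_n,\qquad w_{n+1}=M_3w_n+M_4v_n,\qquad x_n=M_5w_n.\tag{17}$$

The method starts at the origin and may use a preliminary round $y_{-1}=M_6v_{-1}$, $w_0=M_7v_{-1}$. The integers $m,\ell$ and the real matrices $M_i$, which act blockwise, do not depend on the problem. The method *solves* a problem if $\{x_n\}$ is uniquely defined and converges to the solution.

**Remark 4.** Extragradient, reflected and inertial steps with constant or periodic coefficients all have the form (17). The matrix $M_2$ is arbitrary, so resolvents of $F$, of $G$ and of their combinations are allowed. Only the output has to converge, and the state may be unbounded. Coefficients computed from the iterates, such as $\tau_n$ in Algorithm 1, are not covered.

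In Lemmas 5–8 we assume that $\theta_G>0$, and that a fixed stationary linear method solves every problem in $\mathcal P(\theta_G,\theta_F)$ with strongly monotone $F$. By Remark 2, we may use complex data.

For a sequence $\{x_n\}$, put

$$X(z)=(1-z^{-1})\sum_{n\ge0}x_nz^{-n},\tag{18}$$

and use capital letters in the same way for other sequences. If $x_n\to x^*$, then $X$ is holomorphic for $|z|>1$, and $X(z)\to x^*$ as $z\downarrow1$.

Let $\mathbf A=\operatorname{diag}(A,\dots,A,B,\dots,B)$ and $\mathbf p=(p,\dots,p,q,\dots,q)$. Then $X=M_5W$, where

$$\begin{gathered}(I-\mathbf AM_6)v_{-1}=-\mathbf p,\qquad(I-\mathbf AM_2)V-\mathbf AM_1W=-\mathbf p,\\(z-M_3)W-M_4V-(z-1)M_7v_{-1}=0.\end{gathered}$$

The determinant of this system has the form

$$\chi_d(z,A,B)=\det\big(L_0(z)\otimes I+L_1\otimes A+L_2\otimes B\big),\tag{19}$$

where the $L_i$ have size $N=m+4\ell$. By (19), $\chi_d$ factors over the diagonal blocks of a block triangular pair $(A,B)$. Its leading coefficient in $z$ is $\det(I-\mathbf AM_6)\det(I-\mathbf AM_2)$. Fix $\eta\in(0,1)$, independent of $d$, such that this coefficient is nonzero whenever $\|A\|,\|B\|\le\eta$.

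The map $(p,q)\mapsto X$ is a matrix $\Phi_d$ of rational functions of $z$ and of the entries of $A$ and $B$. Let $Q_d(z,A,B)$ be the least common denominator of its entries. It divides $\chi_d$, so its leading coefficient in $z$ is also nonzero whenever $\|A\|,\|B\|\le\eta$.

**Lemma 5.** *(i) $Q_d$ is invariant under simultaneous similarity of $A$ and $B$.*

*(ii) $Q_d(z,A',B')$ divides $Q_{2d}(z,A'\oplus A'',B'\oplus B'')$.*

*(iii) If $A$ is $\theta_G$-sectorial, $B$ is $\theta_F$-sectorial and $\|A\|,\|B\|\le\eta$, then $Q_d(z,A,B)\ne0$ for $|z|>1$.*

*Proof.* A similarity multiplies $\Phi_d$ on both sides by constant invertible matrices. It therefore multiplies $Q_d$ by a constant, and evaluation at $A=B=0$ shows that this constant is $1$. For (ii), note that $\Phi_d(z,A',B')$ is a submatrix of $\Phi_{2d}$ evaluated at the direct sum.

For (iii), the polynomial $Q_d$ and the entries of $Q_d\Phi_d$ have no common factor. By Gauss's lemma and Bézout's identity, some polynomial combination of them is a nonzero polynomial $\Gamma(A,B)$ independent of $z$. Wherever $\Gamma\ne0$, every zero of $Q_d(\cdot,A,B)$ is a pole of $\Phi_d(\cdot,A,B)$.

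A nonzero polynomial cannot vanish on an open set of Hermitian pairs. So there is a Hermitian positive definite pair, with norms less than $\eta$, at which $\Gamma\ne0$. Join it to the given pair by a segment. At all but finitely many points of the segment, $\Gamma\ne0$ and both matrices have positive definite Hermitian parts. At these points the method converges for all $p,q$, so $Q_d$ has no zero with $|z|>1$. Continuity of the zeros finishes the proof. □

The next lemma uses the fact that the method selects the correct point of $S$. We put $s=z-1$. The *order* of a polynomial in a variable is the least exponent of that variable.

**Lemma 6.** *There are $d$ and real symmetric positive semidefinite matrices $A_0,B_0,B_1$, with $\|B_0\|<\eta$, such that*

$$P(s,a,b)=Q_d(1+s,\;aA_0,\;B_0+bB_1)$$

*has an edge $P_\omega$ with $\omega\in(0,\infty)^3$ and direction $(-i,j,-k)$, where $i,j,k\ge1$.*

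*Proof.* Take $d=N+1$. Let $\mathbf 1$ be the vector of ones, and define

$$K(s,c,\mathbf b)=Q_d(1+s,\mathbf 1c^T,\operatorname{diag}\mathbf b),\qquad J(c,\mathbf b)=\sum_{i=1}^dc_i\prod_{l\ne i}b_l.$$

Let $K_0$ be the coefficient of the lowest power of $s$ in $K$. Let $K_*$ be the homogeneous part of $K_0$ of lowest degree in $c$.

We first show that $J$ divides $K_*$. Let $c$ and $\mathbf b$ be small and positive, and put $v=(\sqrt{c_i})_i$. The similarity $\operatorname{diag}v$ takes the data $(A,B,p,q)=(\mathbf 1c^T,\operatorname{diag}\mathbf b,\mathbf 1,0)$ to $(vv^T,\operatorname{diag}\mathbf b,v,0)$. The latter problem is to minimize $\sum_ib_ix_i^2$ subject to $v^Tx=1$, and the method solves it. Transforming back, the first coordinate of $X$ satisfies

$$\lim_{s\downarrow0}X_1=\frac{1/b_1}{\sum_ic_i/b_i}=\frac{b_2\cdots b_d}{J}.$$

Since $KX_1$ is a polynomial, so is $K_0b_2\cdots b_d/J$. No $b_l$ divides $J$, so $J$ divides $K_0$. As $J$ is homogeneous in $c$, it divides $K_*$.

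The matrix $L_1\otimes\mathbf 1c^T$ has rank at most $N$. By (19), $K$ has total degree at most $N<d$ in $c$. Hence some $c_i$, say $c_d$, does not divide $K_*$. At $c_d=0$ the pair $(A,B)$ is block triangular, with last diagonal block $(0,b_d)$. Since $Q_d$ divides $\chi_d$,

$$K|_{c_d=0}=K'(s,c',\mathbf b')\,\pi(s,b_d),\tag{20}$$

for polynomials $K'$ and $\pi$, where $c'$ and $\mathbf b'$ omit the last coordinate.

Let $\nu$ be the order in $b_d$ of the coefficient of the lowest power of $s$ in $\pi$. Because $K_*|_{c_d=0}\ne0$, equation (20) shows that $K_*|_{c_d=0}$ has order $\nu$ in $b_d$. But $b_d$ divides $J|_{c_d=0}$. So $(K_*/J)|_{c_d=0}$, and therefore also $K_*/J$, has order less than $\nu$ in $b_d$. Since $b_d$ does not divide $J$,

$$K_*\text{ has order less than }\nu\text{ in }b_d.\tag{21}$$

Fix small positive $c$ and $\mathbf b'$ for which (21) remains true. Put $A_0=vv^T$, $B_0=\operatorname{diag}(\mathbf b',0)$ and $B_1=\operatorname{diag}(0,\dots,0,1)$. Then $P(s,a,b)=K(s,ac,(\mathbf b',b))$.

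Regard $P$ as a polynomial in $(s,a)$ with coefficients in $\mathbb C[b]$, and consider the lower left boundary of its Newton polygon. One end of this boundary is the lowest term of $P(s,0,b)$. By (20), its coefficient has order $\nu$ in $b$. The other end has the least power of $s$ and, subject to that, the least power of $a$. Its coefficient is $K_*$, which has order less than $\nu$.

The two ends therefore differ, and on some side of the boundary the endpoint with the larger power of $a$ has the smaller order in $b$. Let the positive weights $(\omega_1,\omega_2)$ select this side. Plot the terms of $P$ lying over it by their exponents of $a$ and $b$. Their lower convex hull has a descending side, which is selected by weights $(\gamma,1)$ with $\gamma>0$. For small $t>0$, the weight $\omega=(\omega_1,\omega_2+t\gamma,t)$ gives the required edge. □

**Lemma 7.** *In Lemma 6, $i=1$, $j\ge2$ and $j\theta_G+k\theta_F\le\pi/2$.*

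*Proof.* Consider any edge of $P$ with positive weights and direction $(i',j',k')$, where $j'\ne0$. It is a monomial times a polynomial in $s^{i'}a^{j'}b^{k'}$, and that polynomial has a nonzero root. Fix $b\in\Sigma_{\theta_F}\setminus\{0\}$. The edge is then not identically zero in $(s,a)$. By (5), Lemma 5(iii) and Lemma 2, it has no zero with $\operatorname{Re}s>0$ and $a\in\operatorname{int}\Sigma_{\theta_G}$. So $s^{i'}a^{j'}b^{k'}$ omits a nonzero value as $s,a,b$ range over these sets. This forces

$$|i'|\frac\pi2+|j'|\theta_G+|k'|\theta_F\le\pi,\qquad\text{and hence }|i'|\le1.\tag{22}$$

For the edge of Lemma 6 we obtain $i=1$ and $j\theta_G+k\theta_F\le\pi/2$.

It remains to prove $j\ge2$. For $\sigma\ge0$ and each exponent $l$ of $a$ that occurs in $P$, let $m_l(\sigma)$ be the least value of $\sigma\alpha+\gamma$ over the terms $s^\alpha a^lb^\gamma$ of $P$. Put

$$\psi(\sigma)=\max_{l\ge1}\frac{m_0(\sigma)-m_l(\sigma)}l.$$

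The function $\psi$ is continuous and piecewise affine. Since $P(s,0,0)\not\equiv0$, we have $\psi(0)\le0$. The initial form for the weights $(\sigma,\omega_2,1)$ contains a term with $a$ exactly when $\omega_2\le\psi(\sigma)$. When equality holds, it also contains a term without $a$.

Consider an interval on which $\psi(\sigma)=\gamma_1\sigma+\gamma_0>0$. For all but finitely many $\sigma$ in it, the differences of exponent vectors in the initial form for $(\sigma,\psi(\sigma),1)$ are orthogonal to both $(1,\gamma_1,0)$ and $(0,\gamma_0,1)$. This form is then an edge whose direction satisfies $j'\ne0$ and $i'+\gamma_1j'=0$. By (22), $\gamma_1\le1$. Thus $\psi$ has slope at most $1$ wherever it is positive, and so $\psi(\sigma)\le\sigma$.

Normalize the weight in Lemma 6 by $\omega_3=1$. Then $\omega_2\le\psi(\omega_1)\le\omega_1$, while $j\omega_2=\omega_1+k>\omega_1$. Hence $j\ge2$. □

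Lemma 7 already gives $\theta_G\le\pi/4$. To find the exact boundary, we replace the scalars $a$ and $b$ by noncommuting matrices.

**Lemma 8.** *If $\theta_F>0$, then $k=j$ in Lemma 6.*

*Proof.* Perturb $\omega$, keeping it positive and keeping the same edge, so that the only integer vectors orthogonal to it are the multiples of $(-1,j,-k)$. For complex $2\times2$ matrices $A$ and $B$, put

$$R(s,A,B)=Q_{2d}(1+s,\;A\otimes A_0,\;I_2\otimes B_0+B\otimes B_1).$$

Give $s$, the entries of $A$ and the entries of $B$ the weights $\omega_1$, $\omega_2$ and $\omega_3$. Let $R_\omega$ be the initial form, and let $T(A,B)=R_\omega(1,A,B)$. By Lemma 5(i), $T$ is invariant under simultaneous similarity.

Let $\mathcal U$ be the set of pairs $(A,B)$ whose numerical ranges lie in $\operatorname{int}\Sigma_{\theta_G}$ and $\operatorname{int}\Sigma_{\theta_F}$, respectively. It is open and convex, and it contains $(I,I)$. Tensoring with a positive semidefinite matrix preserves sectoriality. So Lemmas 5(iii) and 2, applied on $\{\operatorname{Re}s>0\}\times\mathcal U$, show that $T$ has no zero in $\mathcal U$.

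Now restrict $R$ to $A=\operatorname{diag}(a_1,a_2)$ and $B=\operatorname{diag}(b_1,b_2)$. Since $Q_{2d}$ divides $\chi_{2d}$, the restriction is a polynomial in $(s,a_1,b_1)$ times a polynomial in $(s,a_2,b_2)$. By Lemma 5(ii), it is divisible by $P(s,a_1,b_1)$. As $T(I,I)\ne0$, taking the initial form commutes with this restriction. Hence

$$T(\operatorname{diag}(a_1,a_2),\operatorname{diag}(b_1,b_2))=T_1(a_1,b_1)\,T_2(a_2,b_2),\tag{23}$$

where each $T_l(a,b)$ is a monomial times a nonzero polynomial in $a^j/b^k$. Moreover, (23) is divisible by $P_\omega(1,a_1,b_1)$. So there is $\gamma\ne0$ such that (23) vanishes whenever $a_1^j/b_1^k=\gamma$.

For $t>0$, let $D=\operatorname{diag}(t,1)$. By (23), $T(D^{2k},D^{2j})=t^\alpha T(I,I)$ for some integer $\alpha$. Congruence preserves $\mathcal U$. Hence the polynomials

$$t^{-\alpha}\,T(D^kAD^k,\;D^jBD^j),\qquad t>0,\tag{24}$$

have no zero in $\mathcal U$. They also have the same degree and the same value at $(I,I)$. Their coefficients must be bounded. Otherwise, a normalized subsequence would converge to a nonzero polynomial vanishing at $(I,I)$, contrary to Lemma 2. Each coefficient is a constant times a power of $t$, so (24) does not depend on $t$.

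Let $\mathfrak g$ be the set of linear maps $\mathcal L$ on pairs such that the derivative of $T$ along the vector field $\mathcal L$ is a constant multiple of $T$. This is a Lie algebra. For a $2\times2$ matrix $Y$, put

$$\mathcal C_Y(A,B)=([Y,A],[Y,B]),\qquad\mathcal S_Y(A,B)=\big(k(YA+AY),\;j(YB+BY)\big).$$

Similarity invariance gives $\mathcal C_Y\in\mathfrak g$. Differentiating (24) gives $\mathcal S_Y\in\mathfrak g$ for $Y=\operatorname{diag}(1,0)$. By similarity this holds for all rank-one idempotents, and by linearity for all $Y$. A direct computation gives

$$[\mathcal S_Y,\mathcal S_{Y'}](A,B)=\big(k^2[Z,A],\;j^2[Z,B]\big),\qquad Z=[Y,Y'].$$

Suppose that $j\ne k$. Subtracting $k^2\mathcal C_Z$ shows that $(A,B)\mapsto(0,[Z,B])$ belongs to $\mathfrak g$ for every traceless $Z$. So conjugating $B$ alone by a rotation multiplies $T$ by a nonzero constant. A rotation by $\pi/2$ exchanges $b_1$ and $b_2$. Hence (23) also vanishes whenever $a_1^j/b_2^k=\gamma$. But for any nonzero $a_1$ and $b_2$, one can choose $b_1$ and $a_2$ so that both factors in (23) are nonzero. This is a contradiction. □

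We now give methods that attain (4). In both, all initial vectors are zero.

---

**Algorithm 2** (for $\theta_G=0$). With $\lambda=1/16$, put

$$y_n=2x_n-x_{n-1},\qquad u_{n+1}=u_n+\lambda G(y_n),\qquad x_{n+1}=x_n-\lambda F(y_n)-u_{n+1}.$$

**Algorithm 3** (for $\theta_G>0$ and $\theta_G+\theta_F\le\pi/4$). With $\lambda=\frac13\sin\theta_G$, put

$$\begin{cases}x_{n+1}=x_n-\lambda G(x_n)+\lambda\big(F(y_n)-F(y_{n-1})\big),\\ y_{n+1}=y_n-\lambda\big(G(y_n)-G(0)\big)-\lambda F(x_n).\end{cases}$$

---

Algorithm 2 is the recursion of Algorithm 1 with $\beta=\lambda$ and $\tau_n\equiv1$. It is of the type studied in [12, 13]. Algorithm 3 rests on a different idea: its generating function is the mean of two Tikhonov solutions with opposite complex parameters.

**Theorem 2.** *Let $\theta_G,\theta_F\in[0,\pi/2]$. The following statements are equivalent.*

*(i) Some stationary linear method solves every problem in $\mathcal P(\theta_G,\theta_F)$ for which $F$ is strongly monotone.*

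*(ii) $\theta_G=0$ or $\theta_G+\theta_F\le\pi/4$.*

*(iii) Some explicit stationary linear method converges linearly to the solution of every problem in $\mathcal P(\theta_G,\theta_F)$, at a rate that depends on the problem.*

*Proof.* Clearly (iii) implies (i). Assume (i) and $\theta_G>0$. Lemmas 7 and 8 give

$$2(\theta_G+\theta_F)\le j\theta_G+k\theta_F\le\pi/2,$$

both when $\theta_F=0$ and when $\theta_F>0$. This is (ii).

Now assume (ii), and use the corresponding algorithm. Put $\zeta=1-1/z$ and

$$\Xi(\varepsilon,\delta)=(A+\varepsilon B+\delta I)^{-1}(p+\varepsilon q).$$

Applying (18) to Algorithm 2 gives

$$X=\frac{\Xi(\varepsilon,\delta)}{1+\zeta},\qquad\varepsilon=\zeta,\quad\delta=\frac{\zeta^2}{\lambda(1-\zeta^2)}.\tag{25}$$

For Algorithm 3, put $\delta=(z-1)/\lambda$. Then $(A+\delta)X-\zeta BY=p$ and $(A+\delta)Y+BX=q$. If $\varepsilon^2=-\zeta$, these equations say that $X\pm\varepsilon Y=\Xi(\pm\varepsilon,\delta)$. Thus

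$$X=\tfrac12\big(\Xi(\varepsilon,\delta)+\Xi(-\varepsilon,\delta)\big).\tag{26}$$

We first show that $X(z)$ tends to the solution $x^*$ as $z\to1$. In both cases, $\varepsilon\to0$ and $\delta/\varepsilon\to0$. Let $\Pi$ be the orthogonal projection onto $\ker A$. Monotonicity gives $\ker A=\ker A^T$, so $\Pi A=0$ and $\Pi p=0$. Problem (2) is therefore the linear system

$$(A+\Pi B)x=p+\Pi q,$$

whose matrix is invertible because the solution is unique. Multiply the system defining $\Xi$ by $I-\Pi+\varepsilon^{-1}\Pi$. The result converges to the displayed system, so $\Xi\to x^*$.

Next we show that $X$ has no pole with $|z|\ge1$ and $z\ne1$. For such $z$, we have $0<|\zeta|\le2$ and $\operatorname{Re}(1/\zeta)\ge1/2$. Suppose that $A+\varepsilon B+\delta I$ is singular. A unit null vector gives

$$a+\varepsilon b+\delta=0,\qquad a\in\Sigma_{\theta_G},\quad b\in\Sigma_{\theta_F},\quad|a|,|b|\le1.\tag{27}$$

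In particular, $|\delta|\le3$.

In case (25), this gives $|\zeta|^2\le\frac3{16}(1+|\zeta|^2)$. So $|\zeta|<1/2$ and $\operatorname{Re}(1/\zeta-\zeta)>0$. Dividing (27) by $\zeta$ yields

$$\frac a\zeta+b+\frac1{\lambda(1/\zeta-\zeta)}=0.$$

Since $a\ge0$, the left side has positive real part. This is impossible.

In case (26), we get $|z-1|\le\sin\theta_G$. By conjugation we may assume $\operatorname{Im}z\ge0$. Then $0\le\arg z\le\theta_G$ and $\phi:=\arg\zeta\in[0,\pi/2)$. Since $\delta=\zeta z/\lambda$, we have $\arg\delta\in[\phi,\phi+\theta_G]$. Also $\arg\varepsilon=\phi/2\pm\pi/2$. According to the sign, the nonzero terms in (27) all have arguments in

$$\Big[-\theta_G,\ \frac\pi2+\frac\phi2+\theta_F\Big]\qquad\text{or in}\qquad\Big[\frac\phi2-\frac\pi2-\theta_F,\ \phi+\theta_G\Big].$$

Both intervals have length $\pi/2+\phi/2+\theta_G+\theta_F<\pi$. As $\delta\ne0$, the sum in (27) cannot vanish.

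Thus the rational function $X(z)=\sum_{n\ge0}(x_n-x_{n-1})z^{-n}$ has no pole with $|z|\ge1$. Its coefficients decay geometrically, and their sum is $X(1)=x^*$. This proves (iii). □

Taking $\theta_F=\pi/2$ and $\theta_F=0$ gives the following corollaries.

**Corollary 1.** *A stationary linear method solves all of $\mathcal P(\theta_G,\pi/2)$ if and only if $\theta_G=0$. That is, arbitrary monotone upper levels can be allowed exactly when the lower levels are restricted to convex minimization problems.*

**Corollary 2.** *Consider minimizing a strongly convex quadratic over the solutions of a consistent $\theta_G$-sectorial linear system, with both matrices of norm at most one. A single stationary linear method solves all these problems if and only if $\theta_G\le\pi/4$.*

**Remark 5.** The coefficients in Theorem 2 may depend on the angles and on the Lipschitz bounds, which are normalized to one. They may not depend on the dimension, on the modulus of strong monotonicity of $F$, or on an error bound constant for $G$. For one level, the extragradient method with a constant stepsize works for all angles. The obstruction therefore comes from the hierarchy.

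## 4. Examples

Both examples are computed by hand. In each we identify $C=H=\mathbb R^2$ with $\mathbb C$.

**Example 1.** We show that [9, Theorem 1] fails. Let $G(x)=x$ and $F(x)\equiv-2\sqrt{15}$, so that $\Omega=\{0\}$. The hypotheses of [9] hold with Lipschitz-type constants $c_1=c_2=1/2$ and $d_1=d_2=1/7$. Hence the lower stepsize $\beta=1/2$ and the upper stepsize $\lambda=1$ are admissible.

The lower-level step of [9] gives $t_n=\frac34x_n$, so

$$T_n=\{z:\langle z,x_n\rangle\le\tfrac78\|x_n\|^2\}.$$

Since $F$ is constant, (3) reduces to $x_{n+1}=y_n$ and $x_{n+2}=P_{T_n}(x_{n+1}+2\sqrt{15})$. Put $w=\sqrt{15}+i$, $x_0=w$ and $y_0=y_{-1}=2w$. We have

$$\langle\bar w,w\rangle=14=\tfrac78|w|^2,\qquad(2w+2\sqrt{15})-\bar w=3w,\qquad(\bar w+2\sqrt{15})-2\bar w=w.$$

These identities give $x_2=\bar w$ and $x_3=2\bar w$. By symmetry, the sequence repeats $w,\,2w,\,\bar w,\,2\bar w$ forever. On the same problem, Algorithm 1 converges to $0$ by Theorem 1.

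**Example 2.** This example shows where the angle $\pi/4$ enters Algorithm 3. Fix $\lambda>0$, and let $F(x)=x$ and $G(x)=ax-1$ with $a=re^{i\theta}$. By (26),

$$X=\frac{\delta+a}{(\delta+a)^2+\zeta}.$$

For small $r>0$, the implicit function theorem gives a pole at $z=1-a^2+O(r^3)$, and

$$|z|^2=1-2r^2\cos2\theta+O(r^3).$$

For small $r$, this pole lies inside the unit circle if $\theta<\pi/4$, and outside it if $\pi/4<\theta\le\pi/2$. By Corollary 2, no other choice of constant coefficients or finite memory raises this threshold.

## 5. Conclusion

Constant stepsizes suffice for a monotone Lipschitz equilibrium problem over the minimizers of a smooth convex function, in the sense of Theorem 1. For stationary linear methods on unconstrained affine problems, condition (4) is the exact limit.

The rates in (13) are weaker than the ergodic rates of methods with vanishing regularization [7, 8], and we do not claim that they are optimal. When $\Omega$ is not a singleton, Theorem 1 does not assert convergence of the whole sequence to one point. We have not treated pseudomonotone upper levels. Nor have we decided whether a nonlinear cut rule like that of Algorithm 1 can handle every monotone lower level.

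## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] T. D. Quoc, L. D. Muu, and V. H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization*, vol. 57, pp. 749–776, 2008.

[3] T. Yuying, B. V. Dinh, D. S. Kim, and S. Plubtieng, "Extragradient subgradient methods for solving bilevel equilibrium problems," *Journal of Inequalities and Applications*, vol. 2018, article 327, 2018.

[4] P. N. Anh and L. T. H. An, "New subgradient extragradient methods for solving monotone bilevel equilibrium problems," *Optimization*, vol. 68, pp. 2099–2124, 2019.

[5] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[6] A. Moudafi, "Proximal methods for a class of bilevel monotone equilibrium problems," *Journal of Global Optimization*, vol. 47, pp. 287–292, 2010.

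[7] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791.

[8] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, "Fast diagonal methods for hierarchical variational inequalities," arXiv:2612.45819.

[9] G. Li, "Two new weak convergence algorithms for solving bilevel pseudomonotone equilibrium problem in Hilbert space," *Journal of Mathematics*, vol. 2022, 2022.

[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[11] A. Beck and S. Sabach, "A first order method for finding minimal norm-like solutions of convex optimization problems," *Mathematical Programming*, vol. 147, pp. 25–46, 2014.

[12] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: an exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, pp. 944–966, 2015.

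[13] Y. Malitsky and M. K. Tam, "A first-order algorithm for decentralised min-max problems," arXiv preprint, 2023.

[14] Y. Malitsky, "Projected reflected gradient methods for monotone variational inequalities," *SIAM Journal on Optimization*, vol. 25, pp. 502–520, 2015.

[15] K. C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Mathematical Programming*, vol. 27, pp. 320–341, 1983.

[16] Y. Cai and W. Zheng, "Accelerated single-call methods for constrained min-max optimization," in *International Conference on Learning Representations*, 2023.

[17] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *Journal of Machine Learning Research*, vol. 17, 2016.

[18] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

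[19] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[20] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Mathematical Programming*, vol. 182, pp. 233–273, 2020.

[21] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, pp. 781–786, 2014.

[22] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, "Homogeneous multivariate polynomials with the half-plane property," *Advances in Applied Mathematics*, vol. 32, pp. 88–187, 2004.

[23] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong, "Fractionally log-concave and sector-stable polynomials: counting planar matchings and more," in *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.
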